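\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{theoremStar}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}

\title{Tight Black-Box Bounds on the Blow-up in Toda's Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $d$, Toda's reduction turns a quantified Boolean formula with $d$ blocks of $n$ variables into a parity counting instance with $O(n^d)$ counted variables and $O(n^{d-1})$ copies of the matrix. Fried and Yaron traced this blow-up to a union bound over the outer variables. This leaves open whether it could be avoided by a different reduction, a different modulus, or many smaller calls to the counter.

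We show that it cannot, for reductions that use the matrix as a black box and count modulo a fixed prime power. For every fixed $d\geq2$ there is a $c>0$ such that these reductions need $\Omega(n^d)$ variables and $\Omega(n^{d-1})$ copies, even if they are randomized and make $2^{cn}$ adaptive calls of size $2^{cn}$. For blocks of sizes $n_1,\ldots,n_d$, none exponentially larger than another, we show that the optimal number of variables for parity counting is $\Theta(n_1\cdots n_d)$. For two blocks the lower bounds also hold against exact model counting. This gives an oracle relative to which the parameterized analogue of Toda's theorem fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

Toda's theorem~\cite{Toda91} allows a model counter to decide quantified Boolean formulas (QBF) with a bounded number of quantifier blocks. Fried and Yaron~\cite{FY} recently studied the randomized half of its proof, which they call \emph{Toda's reduction}, as an algorithm. They found three sources of blow-up and brought two of them under control. The third is a union bound. When a block is eliminated, the result is required to be correct for all assignments to the $s$ variables quantified before it, and so the formula is repeated $\Theta(s)$ times. These factors multiply. With $d$ blocks of $n$ variables, the counter receives about $n^{d-1}$ copies of the matrix and $n^d$ variables.

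Fried and Yaron argue that a sharper analysis of their construction will not remove this factor. For anyone who wants to solve QBF with a counter, the next question is whether another construction will. There are several natural attempts. One could combine the repetitions by something other than a disjunction, or count modulo a different number, or use the exact count instead of its parity. One could also trade the size of the calls against their number. Fried and Yaron do this at the outermost block, where the repetitions are sent to the counter separately. Since the time of a counter may be exponential in the number of variables, even $2^{\sqrt n}$ calls with $n^{d-1}$ variables could be far better than one call with $n^d$.

In this work we answer the question for \emph{black-box} reductions, which place copies of the matrix inside larger formulas but do not look at how the matrix is written. Toda's reduction is of this kind, as is every reduction that relativizes. Some restriction is needed, since an unconditional bound for all polynomial-time reductions would imply $\mathrm P\neq\mathrm{NP}$. We prove that when counting modulo a fixed prime power, black-box reductions can save only a constant factor, unless they use exponential resources. For two blocks the same holds with exact counts.

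The main difficulty is the large number of calls. Their answers have to be treated as values of polynomials of degree about $n^{d-1}$ in $2^{\Theta(n)}$ variables. For $d\geq3$ this degree is super-logarithmic, and bounds from multiparty communication say nothing. We build on the rank method with which Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola~\cite{CHLLTV} recently passed the logarithmic barrier for the XOR of majorities. We show how to get from an XOR to an OR, at a degree that is optimal up to a constant factor for every depth.

\subsection{Contributions}

Throughout, $d\geq2$ is fixed, and the lower bounds assume that no block is exponentially larger than another.

\begin{enumerate}
\item We prove that black-box reductions to counting modulo a fixed prime power need $\Omega(n_1\cdots n_d)$ variables and $\Omega(n_1\cdots n_{d-1})$ copies of the matrix, unless the number or the size of their calls is exponential in the smallest block size (Section~\ref{sec:modq}).
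\item We match both bounds by a polynomial-time reduction with one parity call (Section~\ref{sec:upper}).
\item We prove the same lower bounds against exact counting when $d=2$. We also observe that extending them to all $d$ would separate $\mathrm{NC}^1$ from $\mathrm{ACC}^0$ (Section~\ref{sec:exact}).
\item We construct an oracle relative to which Toda's theorem has neither a quasilinear-time version nor a parameterized version (Section~\ref{sec:oracle}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:summary} describes the results and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:upper} gives the upper bound. Section~\ref{sec:hide} replaces calls with few variables by polynomials of low degree, and Section~\ref{sec:poly} bounds the number of such polynomials needed to evaluate a QBF. Sections~\ref{sec:modq} to~\ref{sec:oracle} draw the consequences, and Section~\ref{sec:conclusion} concludes. One calculation is deferred to the appendix.

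\section{Summary of Results}\label{sec:summary}

Write $\nmin$ and $\nmax$ for the smallest and the largest of the block sizes $n_1,\ldots,n_d$, where $n_1$ is the outermost. We call the sizes \emph{$C_0$-comparable} if $\nmin\geq C_0\log_2(2\nmax)$. A reduction is \emph{$B$-bounded} if it makes at most $B$ calls, each with at most $B$ variables and at most $B$ copies of the matrix.

\subsection{Counting Modulo a Prime Power}

Our main result is the following.

\begin{theoremStar}[Restatement of Theorems~\ref{thm:upper} and~\ref{thm:main}]
For every $d\geq2$ and every prime power $q$ there are $c,C_0>0$ such that, for $C_0$-comparable block sizes, every $2^{c\nmin}$-bounded black-box reduction from QBF to counting modulo $q$ has a call with more than $c\,n_1\cdots n_d$ variables and a call with more than $c\,n_1\cdots n_{d-1}$ copies. For $q=2$, a single call attains both bounds up to a factor that depends only on $d$.
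\end{theoremStar}

There is therefore no useful trade-off between the size of the calls and their number. With equal blocks, one call suffices at some constant times $n^d$ variables, and exponential resources are needed at a smaller constant times $n^d$. In that case the reduction of~\cite{FY}, with the sieve of Naik, Regan and Sivakumar~\cite{NRS95}, is already optimal up to a constant factor. With unequal blocks it can be improved. Eliminating block $i$ costs a factor of order $n_{i-1}$, where the union bound charges $n_1+\cdots+n_{i-1}$.

For a single call and equal blocks, the bound on copies is in essence the known lower bound on the probabilistic degree of constant-depth circuits (see~\cite{RS19,LSSTV19}). With $k$ calls, that bound gives only $\Omega(n^{d-1}/k)$ copies, which is trivial already for a polynomial number of calls.

\subsection{Exact Counting}

\begin{theoremStar}[Informal version of Theorem~\ref{thm:exact}]
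For two blocks, the same black-box lower bounds hold when the reduction receives exact counts, and hence for every modulus.
\end{theoremStar}

Whether Toda's theorem has a parameterized analogue is a long-standing question~\cite{FG04,Bottesch17}. Such an analogue would need a number of variables that is linear in the block size when the parameter is fixed, so the union bound is in its way. We show that relative to an oracle, $\mathrm A[2]$ does not reduce even to $\#\mathrm{W[P]}$, under randomized fpt Turing reductions (Corollary~\ref{cor:oracle}).

Table~\ref{tab:summary} lists the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
\textbf{Counter} & \textbf{Blocks} & \textbf{Variables} & \textbf{Copies of the matrix}\\
\hline
parity & fixed $d\geq2$ & $\Theta(n_1\cdots n_d)$ & $\Theta(n_1\cdots n_{d-1})$\\
modulo a fixed prime power & fixed $d\geq2$ & $\Omega(n_1\cdots n_d)$ & $\Omega(n_1\cdots n_{d-1})$\\
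exact & $d=2$ & $\Theta(n_1n_2)$ & $\Theta(n_1)$\\
\hline
\end{tabular}
\caption{The largest call of the best $2^{c\nmin}$-bounded black-box reduction, for comparable block sizes and a sufficiently small constant $c$.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Formulas.}
A \emph{matrix} is a function $M:\{0,1\}^{n_1}\times\cdots\times\{0,1\}^{n_d}\to\{0,1\}$, and its values are its \emph{entries}. We write
\[
\QBF(M)\;=\;Q_1x_1\,Q_2x_2\cdots Q_dx_d\;M(x_1,\ldots,x_d),
\]
where $Q_i$ is $\exists$ for odd $i$ and $\forall$ for even $i$. The other alternating prefix is handled by negating the matrix and the answer.

\paragraph{Black-box reductions.}
Consider a circuit on variables $w$ that contains $t$ copies of $M$. Once $w$ is fixed, the circuit can be evaluated by reading $t$ entries of $M$. This is the only property that we use.

\begin{definition}\label{def:bb}
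A \emph{call} with $v$ variables and $t$ copies is a family $(T_w)_{w\in\{0,1\}^v}$ of decision trees of depth at most $t$ that read entries of $M$ and output $0$ or $1$. Its \emph{count} is $\sum_wT_w(M)$.

A \emph{black-box reduction} with $k$ calls, $v$ variables and $t$ copies is a randomized procedure that adaptively makes at most $k$ such calls and, for every matrix $M$, outputs $\QBF(M)$ with probability at least $2/3$. A reduction to \emph{exact counting} receives the count of each call. A reduction to \emph{counting modulo $q$} receives the count modulo $q$.
\end{definition}

The procedure need not be efficient or uniform. Calls with fewer variables are included, by padding with trees that output $0$, and evaluating $M$ at a point counts as a call. The variables are the inputs of the circuit. Converting the circuit to clausal form only adds variables, so the lower bounds apply after such a conversion too. The definition covers the reduction of~\cite{FY}, with any of its sieves. It does not cover their optimizations that inspect the clauses of the matrix.

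A decision tree of depth $D$ is an integer polynomial of degree at most $D$, namely the sum of the indicators of its accepting paths. In particular, the count of a call is a polynomial of degree at most $t$ in the entries of $M$.

\paragraph{Two standard facts.}
First, over any field, every function on a Hamming ball of radius $r$ in $\{0,1\}^\ell$ is the restriction of exactly one multilinear polynomial of degree at most $r$. For the ball around the origin the interpolation system is triangular, and complementing variables gives the other balls. Second, Markov's inequality says that a real polynomial $a$ of degree at most $J$ satisfies $\max_{[0,L]}|a'|\leq(2J^2/L)\max_{[0,L]}|a|$.

\section{Refining the Union Bound}\label{sec:upper}

We begin with the upper bound. The idea is to reduce the error after every block, so that each union bound ranges over one block only. This is the error reduction used for polynomial approximations of circuits by Kopparty and Srinivasan~\cite{KS18} and Rossman and Srinivasan~\cite{RS19}, and we only carry it over to formulas. We use the sieve of~\cite{NRS95}, in the form given in~\cite{FY}. It is a random circuit $h$ on $n$ inputs, samplable in polynomial time, such that for every nonempty $S\subseteq\{0,1\}^n$ the number $|S\cap h^{-1}(1)|$ is odd with probability at least $7/16$.

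\begin{theorem}\label{thm:upper}
For every fixed $d$ there is a polynomial-time black-box reduction from QBF to counting modulo $2$ with one call, $O(n_1\cdots n_d)$ variables and $O(n_1\cdots n_{d-1})$ copies.
\end{theorem}

\begin{proof}
We first explain how to combine parities. Let $G^1,\ldots,G^r$ be circuits with disjoint counted variables $w_1,\ldots,w_r$, and possibly with common free variables. Given $\chi:\{0,1\}^r\to\{0,1\}$, add counted variables $b_j,e_j$ and form
\[
\chi(b_1,\ldots,b_r)\wedge\bigwedge_{j=1}^r\Bigl[\bigl(e_j\wedge G^j(w_j)\bigr)\vee\bigl(\neg e_j\wedge\neg b_j\wedge(w_j=\vec0\,)\bigr)\Bigr].
\]
For fixed $b$, the $j$-th bracket has $\#G^j+1-b_j$ solutions, which is odd exactly when $b_j$ is the parity of $\#G^j$. Hence the parity of the whole count is $\chi$ applied to the $r$ parities.

Let $F_i(x_1,\ldots,x_i)=Q_{i+1}x_{i+1}\cdots Q_dx_d\,M$. For $i=d,\ldots,1$ we construct a random circuit $G_i$ with free variables $x_1,\ldots,x_i$ such that, for each fixed assignment to them, the parity of its count differs from $F_i$ with probability at most $2^{-n_i}/8$. We start with $G_d=M$, which has no counted variables.

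Suppose that $Q_i=\exists$. Draw one $G_i$ and four sieves $h_1,\ldots,h_4$. Form the four circuits $G_i\wedge h_j(x_i)$, in which $x_i$ is now counted, and combine them by OR. Fix $x_1,\ldots,x_{i-1}$. With probability at least $7/8$ the circuit $G_i$ is correct for all $x_i$, so the result differs from $F_{i-1}$ with probability at most $1/8+(9/16)^4<1/4$. If $Q_i=\forall$, negate the parity before and after this step. For $i=1$ we are done. For $i>1$, let $G_{i-1}$ be the majority of $r=8(n_{i-1}+3)+1$ independent results. By Hoeffding's inequality its error is at most $e^{-r/8}\leq2^{-n_{i-1}}/8$.

Put $n_0=1$. The numbers of counted variables and of copies satisfy $v_{i-1}=O(n_{i-1}(v_i+n_i))$ and $t_{i-1}=O(n_{i-1}t_i)$, with $v_d=0$ and $t_d=1$. This gives the stated bounds.
\end{proof}

\section{From Variables to Degree}\label{sec:hide}

A call with few variables may contain very many copies of the matrix, so its count need not have low degree. We force the degree down by hiding each entry of a smaller matrix at a random position, using $m$ variables of the innermost block. A call with $v$ variables can guess the positions of only about $v/m$ hidden entries at once.

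Random restrictions were used to lower the degree in a similar setting by Razborov and Wigderson~\cite{RW93}. The additional difficulty here is adaptivity, since earlier calls may reveal some of the positions. We show that each call has low degree once a few exceptional entries have been read. The proof is an encoding argument, in the style of Razborov's proof of the switching lemma.

\begin{lemma}\label{lem:hide}
Let $m=\lfloor n_d/2\rfloor$, and suppose that a black-box reduction for block sizes $n_1,\ldots,n_d$ has $k$ calls, $v$ variables and $t\leq2^{m/2-1}$ copies. Put
\[
D=\lfloor2(v+1)/m\rfloor,\qquad s=(v+1)k+4.
\]
Then QBF with block sizes $n_1,\ldots,n_{d-1},n_d-m$ is decided with error at most $2/5$ by a randomized procedure that reads at most $ks(D+1)$ entries and asks for the values of at most $k$ integer polynomials of degree at most $D$ in the entries. These polynomials take values in $[0,2^v]$ on Boolean inputs. If the reduction counts modulo $q$, their values are needed only modulo $q$.
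\end{lemma}

\begin{proof}
Let $M'$ be the input matrix. For each of its indices $j$, choose $\pi(j)\in\{0,1\}^m$ independently and uniformly. Call the position $(j,\pi(j))$ \emph{live}, and set $M(j,\pi(j))=M'(j)$. Give every other position the \emph{neutral} value, which is $0$ if $Q_d=\exists$ and $1$ if $Q_d=\forall$. The $m$ new variables join the innermost block, and $\QBF(M)=\QBF(M')$. We run the reduction on $M$. We may assume that no tree reads a position twice along a path.

To simulate a call $(T_w)$, start with $I=\emptyset$. Let $T_w^I$ be the tree obtained from $T_w$ by substituting the neutral values and the values $M'(j)$ for $j\in I$. As long as some $T_w^I$ has a path with more than $D$ queries, take the first such $w$ and path, read the first $D+1$ entries of $M'$ queried on that path, and add their indices to $I$. Call this a \emph{round}. When no such path remains, the count is $\sum_wT_w^I$, a polynomial of degree at most $D$, and we ask for its value. If a call reaches $s$ rounds, we abort.

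It remains to bound the probability of aborting. Fix $M'$ and a call. The \emph{record} of a round consists of $w$, the $D+1$ depths in $T_w$ at which the chosen path queries the new live positions, and the $D+1$ answers that the path takes there. There are at most $2^v(2t)^{D+1}$ records.

We claim that the records of the first $s$ rounds determine the $s(D+1)$ distinct live positions found in them, without knowledge of $\pi$. Suppose that the positions of the earlier rounds are known, and walk down $T_w$ until the last recorded depth. At a recorded depth, the queried position is a new live position, and we follow the recorded answer. At any other depth, the position is either one of the known live positions, in which case $M'$ gives the answer, or it is not live, in which case the answer is neutral. This proves the claim.

Each sequence of $s$ records therefore occurs with probability at most $2^{-ms(D+1)}$. So the call reaches $s$ rounds with probability at most
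\[
\Bigl(2^v\,(2t/2^m)^{D+1}\Bigr)^s\;\leq\;\Bigl(2^{\,v-m(D+1)/2}\Bigr)^s\;\leq\;2^{-s}.
\]
Fix the coins of the reduction. Every call has at most $2^v+1$ possible answers, so at most $2^{(v+1)k}$ calls can occur over all sequences of answers. A union bound over these calls shows that we abort with probability at most $1/16$. The total error is at most $1/3+1/16<2/5$.
\end{proof}

\section{Analysis of Polynomial Queries}\label{sec:poly}

This section proves our main technical result.

\begin{theorem}\label{thm:poly}
For every $d\geq2$ and every prime $p$ there is a $C_0$ such that the following holds for $C_0$-comparable block sizes. Suppose that a randomized procedure computes $\QBF(M)$ with error at most $2/5$ by adaptively asking for the values of at most $k$ polynomials over $\F_p$ in the entries of $M$, each of degree at most
\[
D=\Bigl\lfloor\frac{n_1\cdots n_{d-1}}{2^{4d+4}\,p}\Bigr\rfloor .
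\]
Then $k>2^{n_1/512}$.
\end{theorem}

The hard instances have the form $g(z_1)\vee\cdots\vee g(z_N)$, where $g$ has depth $d-1$ and is rarely true. Suppose that each $z_i$ is drawn so that it satisfies $g$ with probability $u_i$. The acceptance probability of the procedure is then a multilinear polynomial in $u$. We show that it stays bounded even when the $u_i$ are slightly \emph{negative}. This forces its high-order coefficients to be small, and a polynomial with that property cannot approximate OR.

\paragraph{Related work.}
The proof draws on three earlier ideas. The rank argument of Section~\ref{sec:rank} extends that of Smolensky~\cite{Smo87} to many blocks by assigning weights to basis functions. This method is due to~\cite{CHLLTV}, and a general version over $\F_2$, in terms of filtrations, appears in~\cite{More26}. We prove the form that we need, which holds over every prime field, for very unbalanced sets, and tolerates missing points. The formula of Section~\ref{sec:gadget} follows the constructions of O'Donnell and Wimmer~\cite{OW07} and Amano~\cite{Amano09} for approximating majority. Turning a protocol into an approximating polynomial by bounding its high-order differences is how Sherstov~\cite{She16} treats set disjointness, and the last step is the argument of Nisan and Szegedy~\cite{NS94}. What is new is the connection. A nearly exact correlation bound for unbalanced sets is a bound at negative probabilities, and suitable sets can be separated in depth $d-1$ with only a constant loss in the degree.

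\subsection{An Unbalanced Correlation Bound}\label{sec:rank}

Let $\ell$ be even, let $1\leq G\leq\ell/2$ be an integer, and write $|z|$ for Hamming weight. Define
\[
B_0=\{z\in\{0,1\}^\ell:|z|\leq\ell/2\},\qquad B_1=\{z\in\{0,1\}^\ell:|z|\geq\ell/2+G\}.
\]
Let $\omega=e^{2\pi\sqrt{-1}/p}$. For a constant polynomial, the sum in the next lemma has absolute value $\bigl||X_0|-|X_1|\bigr|^N$. The lemma says that a polynomial of low degree does hardly better.

\begin{lemma}\label{lem:rank}
Let $X_0\subseteq B_0$ and $X_1\subseteq B_1$, and put $\eta=|B_0\setminus X_0|$. Let $P(z_1,\ldots,z_N)$ be a polynomial over $\F_p$ of total degree at most $D$, where $(p-1)(D+1)\leq G$. Then
\[
\Biggl|\sum_{z\in(X_0\cup X_1)^N}(-1)^{|\{i\,:\,z_i\in X_1\}|}\,\omega^{P(z)}\Biggr|\;\leq\;(p-1)\bigl(|X_0|-|X_1|+p\eta\bigr)^N .
\]
\end{lemma}

\begin{proof}
Let $Z=(X_0\times\{0\})\cup(X_1\times(\F_p\setminus\{0\}))$, and write its points as $(z,\lambda)$. Since $\sum_{\lambda\neq0}\omega^\lambda=-1$, the sum in the lemma equals
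\begin{equation}\label{eq:nu}
\sum_{a\in\F_p}\omega^a\nu_a,\qquad\text{where }\ \nu_a=\bigl|\{Z^N\ni(z_i,\lambda_i)_{i}:\ \lambda_1+\cdots+\lambda_N+P(z)=a\}\bigr| .
\end{equation}
We bound every $\nu_a$ from above, as the dimension of the kernel of a multiplication operator.

\medskip\noindent\textbf{Step 1 (weights on one block).}
Let $A$ be the space of all functions $Z\to\F_p$, and let $V_j\subseteq A$ consist of the functions given by polynomials of degree at most $j$ in $z$ alone. Put $\Delta=D+1$ and $r=\ell/2-G$. Define $A_{-1}=0$ and, for $s\geq0$,
\[
A_s=\sum_{0\leq j\leq s/\Delta}\lambda^j\,V_{r+s-j\Delta}.
\]
These spaces increase with $s$ and eventually equal $A$. Multiplication by a coordinate of $z$ maps $A_s$ into $A_{s+1}$, and multiplication by $\lambda$ maps $A_s$ into $A_{s+\Delta}$. So $\lambda$ induces a linear map $H$ on $\bigoplus_sA_s/A_{s-1}$ that raises $s$ by exactly $\Delta$.

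\begin{claim}\label{clm:jordan}
$H^p=0$, and $H^{p-1}$ has rank at least $|X_1|-\eta$.
\end{claim}

The first part holds because $\lambda^pA_s=\lambda A_s\subseteq A_{s+p\Delta-1}$. For the second, put $\sigma=(p-1)\Delta\leq G$ and $U=\lambda^{p-1}V_r$. The image of $A_0=V_r$ under $H^{p-1}$ has dimension $\dim U-\dim(U\cap A_{\sigma-1})$. The set $X_1$ lies in a ball of radius $r$, and $\lambda^{p-1}$ is the indicator of $z\in X_1$. Hence $U$ consists of all functions of $z$ alone that vanish on $X_0$, and $\dim U=|X_1|$.

Now let $f\in U\cap A_{\sigma-1}$. Then $f=\sum_{j=0}^{p-2}\lambda^jf_j(z)$ with $f_0\in V_{r+\sigma-1}\subseteq V_{\ell/2}$. For $z\in X_0$ we have $\lambda=0$, so $f(z)=f_0(z)$. For $z\in X_1$, the right-hand side is a polynomial in $\lambda$ of degree at most $p-2$ that takes the value $f(z)$ at $p-1$ points, so again $f(z)=f_0(z)$. Thus $f$ is given by a multilinear polynomial of degree at most $\ell/2$ that vanishes on $X_0$. By interpolation on $B_0$, these polynomials form a space of dimension $\eta$. This proves the claim.

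By Claim~\ref{clm:jordan}, the Jordan form of $H$ has at least $|X_1|-\eta$ blocks of size $p$. The remaining blocks have total dimension
\[
b\;\leq\;|Z|-p(|X_1|-\eta)\;=\;|X_0|-|X_1|+p\eta .
\]

\medskip\noindent\textbf{Step 2 (the polynomial is a lower-order term).}
Choose a basis of $A$ by successively extending bases of $A_0,A_1,\ldots$, and give weight $s$ to the elements added for $A_s$. This identifies $A$ with $\bigoplus_sA_s/A_{s-1}$. Multiplication by $\lambda$ is then $H$ plus an operator that raises the weight by at most $\Delta-1$.

The space of functions on $Z^N$ is $A^{\otimes N}$. We give it the product basis and add the weights. Let $\widehat H=H_1+\cdots+H_N$, where $H_i$ acts as $H$ on the $i$-th factor. Let $R_a$ be multiplication by $\lambda_1+\cdots+\lambda_N+P-a$, so that $\nu_a=\dim\ker R_a$. The operator $\widehat H$ raises the weight by exactly $\Delta$, while $R_a-\widehat H$ raises it by at most $D=\Delta-1$.

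It follows that if $f\in\ker R_a$ involves only weights up to $s$, then its component of weight $s$ lies in $\ker\widehat H$. The dimensions of the spaces of these components, summed over $s$, give $\dim\ker R_a$. Hence $\nu_a\leq\dim\ker\widehat H$.

\medskip\noindent\textbf{Step 3 (the kernel of $\widehat H$).}
The space $A^{\otimes N}$ is a direct sum of tensor products of Jordan blocks, each invariant under $\widehat H$. The products with no factor of size $p$ have total dimension $b^N$. Any other product has the form $W_0\otimes W$, where $W_0$ has a basis $e_0,\ldots,e_{p-1}$ with $He_j=e_{j+1}$ and $He_{p-1}=0$, and $\widehat H$ acts as $H\otimes1+1\otimes H'$. A kernel vector $\sum_je_j\otimes w_j$ satisfies $w_{j-1}=-H'w_j$ for $1\leq j\leq p-1$, so it is determined by $w_{p-1}$. The kernel therefore takes up at most a $1/p$ fraction of the dimension of such a product. Altogether,
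\[
\nu_a\;\leq\;\nu:=\frac{|Z|^N-b^N}{p}+b^N\qquad\text{for every }a\in\F_p .
\]
Since $\sum_a\nu_a=|Z|^N$ and $\sum_a\omega^a=0$, the sum in Equation~\eqref{eq:nu} has absolute value
\[
\Bigl|\sum_a\omega^a(\nu-\nu_a)\Bigr|\;\leq\;\sum_a(\nu-\nu_a)\;=\;(p-1)\,b^N. \qedhere
\]
\end{proof}

\subsection{The Hard Formulas}\label{sec:gadget}

We need a formula of depth $d-1$ that accepts many more points of $B_1$ than of $B_0$, although $B_1$ is much the smaller set. We start from a formula that is very sensitive to the bias of its inputs. Say that a formula \emph{fits the inner blocks} if its gates form levels $2,\ldots,d$, with the root at level $2$ and variables as leaves, and each gate at level $i$ has fan-in at most $2^{n_i}$ and is an AND for even $i$ and an OR for odd $i$.

In the rest of this section $C_0$ is sufficiently large in terms of $d$ and $p$. Comparability then makes $\nmin$ large, and gives $2\nmax\leq2^{\nmin/C_0}$.

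\begin{lemma}\label{lem:amp}
Let $\delta=\frac14\prod_{j=2}^{d-1}(16/n_j)$. There is a read-once formula that fits the inner blocks and whose acceptance probability $\varphi(\beta)$, on independent bits that equal $1$ with probability $\beta$, satisfies
\[
\varphi(1/2)\geq e^{-n_1/8-1}\qquad\text{and}\qquad\varphi(1/2+\delta)\geq e^{n_1/64}\,\varphi(1/2).
\]
\end{lemma}

Each level multiplies the sensitivity by a constant times the size of the block above it. The full proof is in Appendix~\ref{app:amp}.

\begin{lemma}\label{lem:gadget}
Let $\Lambda=e^{n_1/128}$. There are $\ell$ and $G$ as in Section~\ref{sec:rank}, with $G\geq n_1\cdots n_{d-1}/2^{4d+3}$, and a formula $g$ on $\ell$ variables that fits the inner blocks, such that the sets $X_0=B_0\cap g^{-1}(0)$ and $X_1=B_1\cap g^{-1}(1)$ satisfy
\[
|B_0\setminus X_0|\leq|X_1|/\Lambda,\qquad|X_1|\geq\Lambda e^{-n_1/8-1}\,2^\ell,\qquad|X_0|\geq2|X_1| .
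\]
\end{lemma}

\begin{proof}
Since $\delta\leq1/4$, there is an even integer $\tau\geq2$ with $1/(2\delta)\leq\tau\leq1/\delta$. Put $\kappa=\lfloor n_1/2048\rfloor$, $G=\kappa\tau$ and $\ell=\kappa\tau^2$. Then $\delta\leq G/\ell\leq1/2$, $G^2/\ell=\kappa$, and
\[
G\;\geq\;\frac{n_1}{4096}\cdot\frac1{2\delta}\;=\;\frac{n_1\cdots n_{d-1}}{2^{4d+3}} .
\]
The entropy lower bound on $\binom{\ell}{\ell/2+G}$ and Hoeffding's inequality give
\[
\frac{e^{-4\kappa}}{\ell+1}\;\leq\;\frac{|B_1|}{2^\ell}\;\leq\;e^{-2\kappa}.
\]
As $\ell\leq16\,\nmax^{2d}$, comparability gives $\ell+1\leq e^{n_1/512}$. Hence $|B_1|\geq e^{-n_1/256}\,2^\ell$.

Obtain $g$ from the formula of Lemma~\ref{lem:amp} by replacing each leaf, independently, with a uniformly random one of the $\ell$ variables. A point $z$ is accepted with probability $\varphi(|z|/\ell)$, and $\varphi$ is nondecreasing. Write $\alpha=\varphi(1/2)$ and $\eta=|B_0\setminus X_0|$. Then
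\[
\E[\eta]\leq\alpha2^\ell\qquad\text{and}\qquad\E|X_1|\geq e^{n_1/64-n_1/256}\,\alpha2^\ell\geq2\Lambda\alpha2^\ell .
\]
So some choice of $g$ has $|X_1|\geq\Lambda\eta+\Lambda\alpha2^\ell$, which gives the first two inequalities. The third follows from $|X_0|\geq(1/2-1/\Lambda)2^\ell$ and $|X_1|\leq e^{-2\kappa}2^\ell$.
\end{proof}

\subsection{From XOR to OR}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $g,X_0,X_1,G$ and $\Lambda$ from Lemma~\ref{lem:gadget}, and put
\[
\rho=\frac{|X_1|}{|X_0|-|X_1|},\qquad N=\lceil\Lambda/\rho\rceil .
\]
Then $\Lambda e^{-n_1/8-1}\leq\rho\leq1$, and so $\Lambda\leq N\leq2^{n_1}$ and $\Lambda\leq\rho N\leq2\Lambda$. Also $(p-1)(D+1)\leq G/2+p\leq G$.

By repeating subformulas, we can pad $g(z_1)\vee\cdots\vee g(z_N)$ until each gate at level $i$ has fan-in exactly $2^{n_i}$, with the outer OR at level $1$. The result is $\QBF(M)$ for a matrix $M$ each of whose entries is a single coordinate of $z=(z_1,\ldots,z_N)$. The procedure therefore computes $\bigvee_ig(z_i)$ by asking for $k$ polynomials of degree at most $D$ in $z$. Let $\mathrm{acc}(z)$ be its acceptance probability. Let $\mu_0$ and $\mu_1$ be uniform on $X_0$ and $X_1$, and for $u\in\mathbb R^N$ define
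\[
\Phi(u)\;=\;\sum_{z}\mathrm{acc}(z)\prod_{i=1}^N\bigl((1-u_i)\mu_0(z_i)+u_i\mu_1(z_i)\bigr)\;=\;\sum_{S\subseteq[N]}c_S\prod_{i\in S}u_i .
\]
On $\{0,1\}^N$ the function $\Phi$ takes values in $[0,1]$. It is at most $2/5$ at the origin and at least $3/5$ elsewhere.

\medskip\noindent\textbf{Step 1 (negative probabilities).}
We show that
\begin{equation}\label{eq:box}
|\Phi(u)|\leq K:=p^{k+1}e^{2p}\qquad\text{for all }u\in\{-\rho,1\}^N .
\end{equation}
For fixed coins, the procedure has at most $p^k$ accepting sequences of answers. The indicator of a sequence $P_1(z)=a_1,\ldots,P_k(z)=a_k$ is the average of $\omega^{\sum_j\xi_j(P_j(z)-a_j)}$ over $\xi\in\F_p^k$. Hence $\mathrm{acc}$ is a linear combination of functions $\omega^P$ with $\deg P\leq D$, whose coefficients have total absolute value at most $p^k$.

Consider one such $\omega^P$. The blocks with $u_i=1$ are averaged under $\mu_1$, so it suffices to bound the sum for each fixing of them. In the other blocks the measure is $(1+\rho)\mu_0-\rho\mu_1$. It gives mass $1/(|X_0|-|X_1|)$ to each point of $X_0$, and the negative of that to each point of $X_1$. By Lemma~\ref{lem:rank} and $\eta\leq|X_1|/\Lambda$, the sum has absolute value at most
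\[
(p-1)\Bigl(1+\frac{p\eta}{|X_0|-|X_1|}\Bigr)^N\;\leq\;(p-1)\Bigl(1+\frac{p\rho}{\Lambda}\Bigr)^N\;\leq\;p\,e^{2p}.
\]
This proves Equation~\eqref{eq:box}.

\medskip\noindent\textbf{Step 2 (the coefficients decay).}
Let the $u_i$ be independent, equal to $1$ with probability $\rho/(1+\rho)$ and to $-\rho$ otherwise. They have mean $0$ and variance $\rho$, so
\[
\sum_Sc_S^2\,\rho^{|S|}\;=\;\E\bigl[\Phi(u)^2\bigr]\;\leq\;K^2 .
\]
Let $\bar c_j$ be the average of $c_S$ over the sets of size $j$. For $j\geq1$ we get
\[
\bar c_j^{\,2}\;\leq\;\frac{K^2}{\rho^j\binom Nj}\;\leq\;K^2\Bigl(\frac j{\rho N}\Bigr)^j\;\leq\;K^2\Bigl(\frac j\Lambda\Bigr)^j .
\]

\medskip\noindent\textbf{Step 3 (an approximation of OR).}
Put $L=\lfloor\sqrt\Lambda/6\rfloor\leq N$. The average of $\Phi$ over the Boolean points of weight $y$ is $\sum_j\binom yj\bar c_j$. For integers $0\leq y\leq L$ and $j\geq1$,
\[
\binom yj|\bar c_j|\;\leq\;K\Bigl(\frac{eL}j\Bigr)^j\Bigl(\frac j\Lambda\Bigr)^{j/2}\;\leq\;K\,2^{-j}.
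\]
Let $J=\lceil\log_2K\rceil+5$, and let $a(y)$ be the real polynomial obtained by keeping the terms with $j\leq J$. At $y=0,\ldots,L$ this changes the value by at most $1/32$. So $|a(y)|\leq2$ at these points, and $a(1)-a(0)\geq1/5-1/16>1/8$.

Let $\gamma=\max_{[0,L]}|a'|$. Then $\gamma\geq1/8$, and $|a|\leq2+\gamma/2$ on $[0,L]$. Markov's inequality gives $J^2\geq L\gamma/(4+\gamma)\geq L/33$. Thus $J=\Omega(e^{n_1/512})$. Since $J=k\log_2p+O(p)$ and $n_1$ is large, we conclude that $k>2^{n_1/512}$.
\end{proof}

\section{Counting Modulo \texorpdfstring{$q$}{q}}\label{sec:modq}

We now combine the last two sections.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $q$ be a prime power, and put $c=2^{-4d-8}q^{-2}$. There is a $C_0$, depending on $d$ and $q$, such that the following holds for $C_0$-comparable block sizes. If a black-box reduction from QBF to counting modulo $q$ has $k$ calls, $v$ variables and $t$ copies, with $k,v,t\leq2^{c\nmin}$, then
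\[
v>c\,n_1\cdots n_d\qquad\text{and}\qquad t>c\,n_1\cdots n_{d-1}.
\]
\end{theorem}

\begin{proof}
Let $q$ be a power of the prime $p$. Put $B=2^{c\nmin}$ and $\Pi=n_1\cdots n_{d-1}$.

We first pass from $q$ to $p$ in the standard way. Let $P$ be an integer polynomial of degree at most $D$ that is nonnegative on Boolean inputs. By Lucas's theorem, the $j$-th digit of $P$ in base $p$ is $\binom P{p^j}\bmod p$. The function $\binom P{p^j}$ is integer-valued on the cube and has degree at most $p^jD$, so its multilinear representation has integer coefficients and degree at most $p^jD$. Hence $P\bmod q$ is determined by at most $q$ polynomials over $\F_p$ of degree at most $qD$.

Suppose that $t\leq c\,\Pi$. The count of each call has degree at most $t$. So $\QBF(M)$ is computed from at most $qB$ polynomials over $\F_p$ of degree at most $qc\,\Pi$, which contradicts Theorem~\ref{thm:poly}.

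Suppose that $v\leq c\,\Pi\,n_d$. For large $C_0$ we have $m=\lfloor n_d/2\rfloor\geq n_d/3$ and $t\leq2^{m/2-1}$. Lemma~\ref{lem:hide} then applies, with
\[
D\;\leq\;6(v+1)/n_d\;\leq\;6c\,\Pi+1 .
\]
It reads $ks(D+1)=O(B^4)$ entries, each of which is a polynomial of degree $1$. So QBF with block sizes $n_1,\ldots,n_{d-1},n_d-m$ is computed with error $2/5$ from $O(B^4)+qB\leq2^{n_1/512}$ polynomials over $\F_p$, of degree at most $q(6c\,\Pi+1)\leq\Pi/(2^{4d+4}p)$. These block sizes are $(C_0/2)$-comparable and have the same product $\Pi$. This again contradicts Theorem~\ref{thm:poly}.
\end{proof}

\section{Exact Counting}\label{sec:exact}

\subsection{Two Blocks}

With two blocks, the degree in question is logarithmic in the number of entries, and multiparty communication applies. We use the simulation of H{\aa}stad and Goldmann~\cite{HG91}. It was combined with restrictions to prove circuit lower bounds in~\cite{RW93}, and for functions of constant depth by Beame and Huynh~\cite{BH12}.

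In $r$-party set disjointness the input is an $N\times r$ Boolean array, and player $j$ sees every column except the $j$-th. The players must decide whether some row consists of ones. Sherstov~\cite{She14} proved that every randomized protocol with error $1/3$ communicates $\Omega(\sqrt N/(2^rr))$ bits, also with shared randomness. By repetition the same holds for error $2/5$.

\begin{theorem}\label{thm:exact}
Let $d=2$ and $c=1/32$. There is a $C_0$ such that the following holds for $C_0$-comparable block sizes. If a black-box reduction from QBF to exact counting has $k$ calls, $v$ variables and $t$ copies, with $k,v,t\leq2^{c\nmin}$, then $v>c\,n_1n_2$ and $t>c\,n_1$.
\end{theorem}

\begin{proof}
Put $B=2^{c\nmin}$, $N=2^{n_1}$ and $r=\lfloor n_1/4\rfloor$. Suppose that one of the two bounds fails. Then, for an inner block of size $n'\geq n_2/2$, some procedure decides $\exists x\forall y\,M'(x,y)$ with error $2/5$ from $O(B^4)$ entries and at most $B$ integer polynomials of degree less than $r$ with values in $[0,2^v]$. Indeed, if $t\leq cn_1$, this is the reduction itself. If $v\leq cn_1n_2$, it is given by Lemma~\ref{lem:hide}, with $D\leq6cn_1+1<r$.

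Comparability gives $r\leq2^{n'}$. So the players can regard their array, with its columns repeated, as the matrix $M'$, and simulate the procedure with shared randomness. An entry is announced by a player who sees it. In a polynomial of degree less than $r$, every monomial misses some column, and we assign it to the corresponding player. Each player announces the sum of the assigned terms modulo $2^{v+1}$, and these sums determine the value.

The protocol communicates $O(n_1B^4)=O(n_12^{n_1/8})$ bits. Sherstov's bound is $\Omega(2^{n_1/4}/n_1)$, which is a contradiction for large $C_0$.
\end{proof}

Fried and Yaron show that $O(\log C)$ repetitions suffice when the outer assignments induce at most $C\geq2$ distinct functions of the inner variables. Theorem~\ref{thm:exact} applies under this promise too, with $n_1$ replaced by $\lfloor\log_2C\rfloor$ in both its hypotheses and its conclusion. To see this, consider the matrices that depend only on that many outer variables.

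\subsection{A Barrier for More Blocks}

We do not prove the bound $\Omega(n^d)$ against exact counting for $d\geq3$. The following observation shows that any such bound whose exponent tends to infinity with $d$ would separate two circuit classes.

\begin{proposition}\label{prop:acc}
Suppose that $\mathrm{NC}^1\subseteq\mathrm{ACC}^0$, for the nonuniform classes. Then there is a constant $a$ such that, for every $d\geq2$, QBF with $d$ blocks of $n$ variables has a black-box reduction to exact counting with one call and at most $(dn)^a$ variables and copies.
\end{proposition}

\begin{proof}
The function $\QBF$ is obtained by identifying leaves of the complete binary formula of depth $2dn$ with alternating AND and OR levels. These formulas form a single family in $\mathrm{NC}^1$. By Beigel and Tarui~\cite{BT94}, an $\mathrm{ACC}^0$ function of $S$ bits is a symmetric function of $2^{(\log S)^{O(1)}}$ conjunctions, each of $(\log S)^{O(1)}$ literals. Here $\log_2S=2dn$, and the number of true conjunctions is the count of one call.
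\end{proof}

\section{Quasilinear and Parameterized Versions of Toda's Theorem}\label{sec:oracle}

For an oracle $O$, let
\[
L_d(O)=\bigl\{1^n:\ Q_1x_1\cdots Q_dx_d\ \ 1^d0x_1\cdots x_d\in O\bigr\},
\]
where each $x_i$ ranges over $\{0,1\}^n$. Relative to $O$, this language is decided in linear time with $d$ quantifier blocks. A \emph{counting machine} is a probabilistic machine with oracle $O$ that may also write down a circuit with $O$-gates and receive its number of solutions, either exactly or modulo a fixed $q$.

For the parameterized classes we use machine definitions, as in~\cite{Bottesch17}. In the rest of this section $k$ denotes the parameter and $N$ the input length. A $\#\mathrm{W[P]}^O$ function counts the accepting runs of a machine with oracle $O$ that runs in time $f(k)N^{O(1)}$ and guesses $f(k)\log N$ bits. An fpt Turing reduction runs in time $f(k)N^{O(1)}$ and asks queries whose parameter is bounded by a function of $k$. About $\mathrm A[2]^O$ we need only that it contains
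\[
P(O)=\bigl\{(1^N,k):\ 1^{k\lfloor\log_2N\rfloor}\in L_2(O)\bigr\}.
\]
This problem is decided by guessing $k$ numbers existentially and $k$ numbers universally, and then querying the oracle once. Here, as in the machine model, a query is presented as a tuple of numbers, which $O$ reads as the concatenation of their $\lfloor\log_2N\rfloor$-bit representations.

\begin{corollary}\label{cor:oracle}
There is an oracle $O$ for which the following hold.
\begin{enumerate}
\item For every $d\geq2$ and every prime power $q$, no bounded-error counting machine modulo $q$ decides $L_d(O)$ in time $2^{o(n)}$ using circuits with $o(n^d)$ inputs. For $d=2$ this holds also with exact counts.
\item The problem $P(O)\in\mathrm A[2]^O$ has no bounded-error randomized fpt Turing reduction, with oracle $O$, to a function in $\#\mathrm{W[P]}^O$.
\end{enumerate}
\end{corollary}

\begin{proof}
List all triples of a counting machine, a number $d$, and a kind of count covered by Theorem~\ref{thm:main} or~\ref{thm:exact}, so that each triple appears infinitely often. At stage $j$, take the $j$-th triple and the constant $c$ of the corresponding theorem. Choose a multiple $n$ of $j!$ so large that the theorem applies to $d$ blocks of size $n$, and no string of length at least $dn$ has been fixed.

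Run the machine on $1^n$, and stop it with output $0$ if it exceeds $2^{cn}$ steps or writes a circuit with more than $cn^d$ inputs. Regard the strings $1^d0x_1\cdots x_d$ as the entries of a matrix, and all other unfixed strings as absent from $O$. The stopped machine makes at most $2^{cn}$ calls in the sense of Definition~\ref{def:bb}, each with at most $cn^d$ variables and $2^{cn}$ copies. By the theorem, it errs with probability more than $1/3$ on some matrix. Put this matrix into $O$, and fix all strings of length up to $\max(2^{cn},dn+d+1)$.

A machine as in part~1 is never stopped when $n$ is large, so it errs on infinitely many inputs.

For part~2, suppose that there is such a reduction, and fix $k$. For $n$ divisible by $k$, run it on $(1^N,k)$ with $N=2^{n/k}$, and write each query as the count of a circuit with $O$-gates. This is a counting machine that decides whether $1^n\in L_2(O)$. Its circuits have $O_k(n)$ inputs, and its time is $O_k(2^{an/k})$ for a constant $a$ that does not depend on $k$. If $k>a/c$, it is never stopped for large $n$. This contradicts any sufficiently late stage devoted to it.
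\end{proof}

Naik, Regan and Sivakumar~\cite{NRS95} reduce nondeterministic quasilinear time to parity counting in randomized quasilinear time. By part~1, no relativizing argument extends their theorem to two quantifier blocks.

\section{Conclusion}\label{sec:conclusion}

We determined the black-box cost of reducing QBF with a fixed number of blocks to parity counting. For comparable block sizes, and short of exponential resources, the number of variables is the product of the block sizes up to a constant factor. Other fixed prime power moduli do not lower it, and for two blocks neither do exact counts. The blow-up that the union bound produces is thus, for equal blocks, a property of the task in this model.

The results also indicate where an improvement could still come from. Our hard matrices are arbitrary truth tables, so the bounds say nothing about reductions that use the clauses of the matrix or the fact that it has a short description. They do not cover counters that can project away variables which are not determined by the others. For three or more blocks, they leave open the exact exponent for moduli such as $6$ and for exact counting. By Proposition~\ref{prop:acc}, proving that the exponent is $d$ for exact counting in general would separate $\mathrm{NC}^1$ from $\mathrm{ACC}^0$. The case $d=3$ is the natural one to try first.

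\appendix

\section{The Amplifying Formula: Full Proof}\label{app:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Put $m_j=n_j/8$, which is at least $2$ for large $C_0$, so that $\delta=\frac14\prod_{j=2}^{d-1}(2/m_j)\leq\frac14$. All gates at level $i$ will have the same fan-in $f_i$, and we regard the leaves as level $d+1$. The \emph{rare value} of level $i$ is $1$ for even $i$ and $0$ for odd $i$. A gate takes its rare value exactly when none of its inputs takes the rare value of the next level.

Let $e^{-a_i(\beta)}$ be the probability that a node at level $i$ takes its rare value. Then $\varphi=e^{-a_2}$, $a_{d+1}(1/2)=\ln2$, and
\[
a_i(\beta)=f_i\,\psi\bigl(a_{i+1}(\beta)\bigr),\qquad\text{where }\ \psi(a)=-\ln(1-e^{-a})=\sum_{j\geq1}\frac{e^{-ja}}j .
\]
The series shows that $\psi$ is decreasing, that $\psi(a)\geq e^{-a}$, and that
\begin{equation}\label{eq:psi}
\psi(a+y)\leq e^{-y}\,\psi(a)\qquad\text{for }a>0,\ y\geq0 .
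\end{equation}

\medskip\noindent\textbf{The fan-ins.}
For $i=d,\ldots,2$ in this order, put $f_i=\lceil m_{i-1}/\psi(a_{i+1}(1/2))\rceil$. Inductively $a_{i+1}(1/2)\geq\ln2$, so $\psi(a_{i+1}(1/2))\leq\ln2<1$ and
\[
m_{i-1}\leq a_i(1/2)\leq m_{i-1}+1 .
\]
For $i=2$ this gives $\varphi(1/2)\geq e^{-n_1/8-1}$. Moreover $a_{i+1}(1/2)\leq m_i+1$ for every $2\leq i\leq d$. Hence $f_i\leq m_{i-1}e^{m_i+1}+1\leq2^{n_i}$ by comparability, and the formula fits the inner blocks.

\medskip\noindent\textbf{The sensitivity.}
Let $\Gamma_i=|a_i(1/2+\delta)-a_i(1/2)|$. At the leaves, $\Gamma_{d+1}=|\ln(1\pm2\delta)|\geq\delta$. Suppose that $\Gamma_{i+1}\geq y$, where $0\leq y\leq1$. By Equation~\eqref{eq:psi}, the ratio $a_i(1/2+\delta)/a_i(1/2)$ is either at most $e^{-y}$ or at least $e^y$. In both cases
\[
\Gamma_i\;\geq\;(1-e^{-y})\,a_i(1/2)\;\geq\;y\,m_{i-1}/2 .
\]
Put $y_i=\delta\prod_{j=i-1}^{d-1}(m_j/2)$. Then $y_{d+1}=\delta$, and $y_i\leq1/4$ for all $i\geq3$. Induction gives $\Gamma_i\geq y_i$ for all $i\geq2$. In particular $\Gamma_2\geq m_1/8=n_1/64$. The formula is monotone, so $\varphi$ is nondecreasing, and therefore $\varphi(1/2+\delta)\geq e^{n_1/64}\varphi(1/2)$.
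\end{proof}

\end{document}
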